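# The Price of Weakening Ergodicity in Average Risk-aware MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Average risk-aware Markov decision processes can be solved by relative value iteration and Q-learning when one state is reachable in a single step from everywhere. Wang and Delage (2025) conjectured that this strong ergodicity assumption can be weakened. In this work, we determine the cost of assuming only that the state is reached within $D$ steps on average. For every law-invariant convex risk measure with bounded slopes, the cost is governed by a constant $\kappa$, which is zero only for the expectation. The worst-case bias span is $e^{(\kappa+o(1))D}$, and relative value iteration can need that many iterations. With $S$ states, $A$ actions and a simulator, learning an $\varepsilon$-optimal policy takes $SA\varepsilon^{-2}e^{(\kappa+o(1))D}$ samples, up to logarithms. From a single trajectory the cost is doubly exponential, $\exp(e^{(\kappa+o(1))D})$, whenever $\kappa>0$, even at constant accuracy. We compute $\kappa$ in closed form for shortfall risks, optimized certainty equivalents and spectral risk measures.

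## 1 Introduction

The difficulty of an average cost Markov decision process (MDP) depends on how quickly it forgets its initial state. For a risk-neutral agent this dependence is linear. If all stationary policies mix within $D$ steps, then $\tilde\Theta(SAD/\varepsilon^2)$ simulator calls are necessary and sufficient (Jin and Sidford, 2021; Wang et al., 2024). Risk-aware agents are more delicate. Under the entropic risk measure, a bounded hitting time guarantees a solution of the optimality equation only for small risk sensitivity (Cavazos-Cadena and Fernández-Gaucherand, 1999).

We study the average risk-aware MDPs of Shen et al. (2013). For these, Wang and Delage (2025) proved the convergence of relative value iteration (RVI) and of a Q-learning algorithm that resamples each state-action pair. They also proposed an off-policy algorithm that needs no resampling. Their guarantees cover utility-based shortfall risk (UBSR), optimized certainty equivalent (OCE) and spectral risk measures with bounded slopes. For these measures they assume *strong ergodicity*: stationary policies induce irreducible chains, and some state $\bar x$ has $P(\bar x|x,a)>0$ for all $(x,a)$. They conjecture that this assumption can be weakened, and we ask how far.

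The closest results are of three kinds. For robust average-reward MDPs, sample complexity bounds either require an ambiguity set that is small relative to the nominal mixing parameters (Chen et al., 2025) or take the robust bias span as given (Roch et al., 2025; Yang et al., 2026). With a simulator, exponential dependence on the horizon is known for discounted entropic risk, whose slopes are unbounded (Mortensen and Talebi, 2025; Bahrami et al., 2026). Without a simulator, rarely visited states yield singly exponential lower bounds for episodic iterated CVaR and robust MDPs (Du et al., 2023; He et al., 2025), and we also use this mechanism. To our knowledge, the exact dependence on nominal ergodicity for a fixed risk measure has not been determined, and no doubly exponential lower bound in terms of it was known.

Our contributions are as follows.

1. **Planning:** A mean hitting time of at most $D$ makes the optimality equation solvable, with bias span at most $De^{\kappa D+1}$. For every risk measure in our class with $\kappa>0$, an MDP with $O(D)$ states comes arbitrarily close to this exponent and misleads RVI for exponentially many iterations.
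2. **Learning:** The same $\kappa$ gives the minimax sample complexity, which is exponential in $\kappa D$ with a simulator and doubly exponential from one trajectory. The lower bounds apply to all algorithms, on MDPs whose mixing time is also at most $D$.
3. **Examples:** We compute $\kappa$ for the three families above.

Section 2 sets up the problem. Sections 3 and 4 treat planning and learning. Section 5 evaluates $\kappa$, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

*Notations:* We write $\|v\|_{sp}=\max v-\min v$, and $d_W$ for the 1-Wasserstein distance. Given the reference state $\bar x$, we set $v^\circ(x):=v(x)\mathbf 1\{x\ne\bar x\}$. The letter $C$ denotes positive constants that depend only on the risk measure.

### 2.1 Risk Measures

Let $\rho$ be a monotone, translation invariant and normalized risk measure on the bounded random variables of an atomless probability space. The following assumption is in force throughout.

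**Assumption 1 (Bounded slopes).** The measure $\rho$ is convex and law invariant. There are $0<\underline b\le1\le\bar b$ such that, for all $X$ and all $Z\ge0$,
$$\underline b\,\mathbb E[Z]\le\rho(X+Z)-\rho(X)\le\bar b\,\mathbb E[Z].$$

This covers UBSR and OCE measures whose convex loss has slopes bounded away from $0$ and $\infty$. It also covers spectral measures whose nondecreasing spectrum is so bounded.

Assumption 1 makes $\rho$ $\bar b$-Lipschitz for $d_W$. Averaging i.i.d. copies of $X$ and using convexity then gives $\rho(X)\ge\mathbb E[X]$. Since $\rho$ extends to a continuous convex function on $L^2$,
$$\rho(X)=\max_{L\in\mathcal U}\{\mathbb E[LX]-\alpha(L)\},\tag{1}$$
where $\alpha\ge0$ is the conjugate of $\rho$ and $\mathcal U:=\{\alpha<\infty\}$. The set $\mathcal U$ is convex and contains $1$. Its members satisfy $\mathbb E[L]=1$ and $\underline b\le L\le\bar b$. The coherent limit
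$$\rho^\infty(X):=\lim_{s\to\infty}\rho(sX)/s=\sup_{L\in\mathcal U}\mathbb E[LX]$$
satisfies Assumption 1 with the same constants, and $\rho(X+Z)\le\rho(X)+\rho^\infty(Z)$.

**Definition 1.** The *trapping exponent* of $\rho$ is
$$\kappa:=\sup_{L\in\mathcal U}\mathbb E[-\log L].$$

It is the largest Kullback–Leibler divergence from a nominal law to a reweighting that $\rho$ allows. By Jensen's inequality, $\kappa=0$ if and only if $\rho$ is the expectation.

### 2.2 Average Risk-aware MDPs

An MDP has $S$ states, $A\ge2$ actions, a kernel $P$ and costs $c(x,a)\in[0,1]$. Its risk map is $\mathcal R_{x,a}(v):=\rho(v(Y))$ with $Y\sim P(\cdot|x,a)$, and $\mathcal R^\infty_{x,a}$ is defined likewise from $\rho^\infty$. The average risk $J_\infty(\pi)$ is the upper limit of $1/T$ times the nested $T$-stage risk of the costs under $\pi$. Its infimum is $g^*$.

With $\mathcal G(v)(x):=\min_a\{c(x,a)+\mathcal R_{x,a}(v)\}$, the average risk optimality equation (AROE) reads $g+h=\mathcal G(h)$. Monotonicity and translation invariance give, by induction on $T$,
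$$c^\pi+\mathcal R^\pi(v)\le v+g\ \Rightarrow\ J_\infty(\pi)\le g,\qquad\quad \mathcal G(v)\ge v+g\ \Rightarrow\ g^*\ge g.\tag{2}$$

### 2.3 Ergodicity Conditions

We consider two multistep versions of strong ergodicity. Here $D$ is a positive integer and $\bar T:=\min\{t\ge1:X_t=\bar x\}$.

**Assumption 2 (Bounded hitting time).** $\mathbb E^\pi_x[\bar T]\le D$ for all states $x$ and stationary policies $\pi$.

**Assumption 3 ($D$-step ergodicity).** $\mathbb P^\pi_x(X_D=\bar x)\ge3/4$ for all states $x$ and policies $\pi$.

Strong ergodicity with $p:=\min_{x,a}P(\bar x|x,a)$ implies Assumption 2 with $D=\lceil1/p\rceil$. Assumption 3 implies that every stationary policy has mixing time at most $D$. Our algorithms need only Assumption 2, while our hard instances satisfy both.

## 3 Limits of Planning

We first show that strong ergodicity can be relaxed. Set
$$H:=De^{\kappa D+1}.$$

**Theorem 1.**

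1. Under Assumption 2, the AROE has a solution $(g^*,h^*)$, unique up to adding a constant to $h^*$, and $\|h^*\|_{sp}\le H$. For $\varepsilon\le1/4$, an $\varepsilon$-optimal policy can be computed with $O(H\log^2(H/\varepsilon))$ evaluations of $\mathcal G$.
2. If instead all stationary policies have mixing time at most $D$, every solution of the AROE satisfies $\|h\|_{sp}\le4De^{\kappa D+C\sqrt D}$.

The next theorem shows that the exponent cannot be improved for any risk measure in our class. Recall that RVI iterates $V_{n+1}=\mathcal G(V_n)-f(V_n)$ for a scalar function $f$.

**Theorem 2.** Let $0<\eta<\kappa$. For all large $D$, there is an MDP with two actions and $O_\eta(D)$ states that satisfies Assumptions 2 and 3 and has the following properties.

1. $\|h^*\|_{sp}\ge e^{(\kappa-\eta)D}$.
2. For RVI with $V_0=0$ and any $f$, the policy that is greedy for $V_n$ has average risk at least $g^*+1/4$ for all $n\le e^{(\kappa-\eta)D}$.

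The example is a random walk with increments close to $\log L$, where $L$ nearly attains $\kappa$. The walk drifts downward at speed about $\kappa$, so it descends a distance of nearly $\kappa D$ within $D$ steps. Reweighting by $L$ reverses the drift, and the same descent then takes nearly $e^{\kappa D}$ steps.

## 4 Limits of Learning

The learner knows $\rho$, $c$, $\bar x$ and $D$, but not $P$. On every MDP satisfying Assumption 2, it must return a deterministic stationary $\hat\pi$ such that $J_\infty(\hat\pi)\le g^*+\varepsilon$ with probability at least $3/4$.

### 4.1 Learning with a Simulator

Let $N_{\rm sim}$ be the least number of transitions that suffices when the learner may adaptively sample any state-action pair.

**Theorem 3.** Let $\varepsilon\le1/4$. Then
$$N_{\rm sim}\le C\,\frac{SAH}{\varepsilon^2}\log^2\frac{SAH}{\varepsilon}.$$
Conversely, for $0<\eta<\kappa$ there is $C_\eta$ such that, whenever $D\ge C_\eta$ and $S\ge C_\eta D$,
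$$N_{\rm sim}\ge\frac{SA}{\varepsilon^2}\,e^{(\kappa-\eta)D}.$$

The lower bound also holds for the expected number of samples. It therefore limits any finite-sample guarantee for multilevel Monte Carlo Q-learning or a variance-reduced version of it.

### 4.2 Learning from a Single Trajectory

Let $N_{\rm traj}$ be the corresponding number when the learner follows one trajectory from $\bar x$ and chooses its actions adaptively. This includes off-policy learning under any behavior policy.

**Theorem 4.** Let $\varepsilon\le1/400$. Then
$$\log N_{\rm traj}\le CH\log(H/\varepsilon)\log A+C\log S,$$
and uniformly random actions achieve this bound. Conversely, for $0<\eta<\kappa$, all large $D$ and all $S\ge e^{\kappa D}$,
$$N_{\rm traj}\ge SA\exp\big(e^{(\kappa-\eta)D}\big).$$

Thus, for $\kappa>0$, fixed $A$ and $\varepsilon$, and $S=\lceil e^{\kappa D}\rceil$,
$$\lim_{D\to\infty}\frac1D\log\log\frac{N_{\rm traj}}{SA}=\kappa .$$

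**Remark 1.** Under strong ergodicity, the upper bounds of Theorems 1(1), 3 and 4 hold with $H=1/(\underline bp)$; see Appendix A.1. The exponential growth of $H$ is therefore caused by passing from one step to several.

**Remark 2.** The hard instances can be made irreducible by mixing every row with an arbitrarily small multiple of the uniform distribution. Hitting times, finite-time laws and the fixed points of Lemma 2 are continuous under this change, and the conclusions of the lower bound proofs hold with slack.

## 5 Examples

For a convex loss, let $s_-$ and $s_+$ be its limiting slopes at $-\infty$ and $+\infty$, and suppose $s_-<s_+$.

**Proposition 5.** The trapping exponent is
$$\kappa=\begin{cases}
z-1-\log z,\quad z:=\dfrac{\log(s_+/s_-)}{s_+/s_--1},&\text{for UBSR},\\[3mm]
-\dfrac{(s_+-1)\log s_-+(1-s_-)\log s_+}{s_+-s_-},&\text{for OCE},\\[3mm]
-\displaystyle\int_0^1\log\phi(t)\,dt,&\text{for a spectrum }\phi.
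\end{cases}$$

The first expression is the logarithm of the ratio of Specht (1960), which also arises in differential privacy (Dong et al., 2020). The table evaluates $\kappa$ for measures used in the experiments of Wang and Delage (2025).

| Risk measure | $\kappa$ | Increase in $D$ that doubles $e^{\kappa D}$ |
|---|---|---|
| Expectile, $\tau=0.75$ | 0.148 | 4.7 |
| OCE, slopes $0.5$ and $2$ | 0.231 | 3.0 |
| Mean-CVaR, mean weight $0.1$, level $0.2$ | 0.298 | 2.3 |
| Expectile, $\tau=0.9$ | 0.567 | 1.2 |

For the expectile, $\kappa\sim2(\tau-1/2)^2$ as $\tau\downarrow1/2$. The risk-neutral orders of the span and of $N_{\rm sim}$ therefore survive, up to logarithms, as long as $\tau-1/2=O(D^{-1/2})$.

## 6 Conclusion and Future Research

Strong ergodicity can be replaced by a bounded hitting time. For every non-neutral risk measure in our class, this costs one exponential in $\kappa D$ with a simulator and two without.

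Several questions remain. First, the subexponential factors are undetermined. Second, under a mixing time bound alone, we have matched the lower bound only for the bias span. Finally, our proofs use convexity and do not cover S-shaped losses.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Call $u\ge1$ a *drift function* if $1+\mathcal R^\infty_{x,a}(u^\circ)\le u(x)$ for all $(x,a)$. Since $\rho^\infty\ge\mathbb E$, such a function also bounds the mean hitting times of $\bar x$. The upper bounds below use Assumption 2 only through a drift function $u\le H$. Under strong ergodicity the constant $1/(\underline bp)$ is a drift function, which proves Remark 1.

**Lemma 1.** Under Assumption 2, there is a drift function $u\le H$.

*Proof.* Let $\mathcal S(v)(x):=1+\max_a\mathcal R^\infty_{x,a}(v^\circ)$. The iterates $\mathcal S^k(0)$ increase, so each satisfies $0\le v\le\mathcal S(v)$. It suffices to bound every such $v$ by $H$, because the limit of the iterates is then a drift function.

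Let $\pi$ attain the maxima in $\mathcal S(v)$. Put $U:=\max v$, $w:=U+D-v\ge D$ and $W:=U+D-v^\circ$. For $Y\sim P(\cdot|x,\pi(x))$ and $L\in\mathcal U$, Jensen's inequality gives
$$\mathbb E[\log W(Y)]=\mathbb E[\log(LW(Y))]+\mathbb E[-\log L]\le\log\mathbb E[LW(Y)]+\kappa.$$
Moreover, $\inf_L\mathbb E[LW(Y)]=U+D-\mathcal R^\infty_{x,\pi(x)}(v^\circ)\le w(x)+1$. Hence
$$\mathbb E[\log W(Y)]\le\log w(x)+\kappa+1/D.$$
Start at a maximizer of $v$, where $w=D$, and sum this inequality up to $\bar T$. Since $W=w$ off $\bar x$ and $W(\bar x)=U+D$, we obtain $\log(U+D)\le\log D+\kappa D+1$. ∎

The next lemma is a risk-aware form of the classical reduction to a shortest path problem (Bertsekas, 1998).

**Lemma 2.** Suppose an MDP has a drift function $u\le H$. For any $r(x,a)$, the map
$$v\mapsto\min_a\{r(\cdot,a)+\mathcal R_{\cdot,a}(v^\circ)\}$$
is a $(1-1/H)$-contraction in the norm $\|v/u\|_\infty$. Its fixed points satisfy $|V[r]-V[r']|\le\|r-r'\|_\infty u$. For $g\in[0,1]$, put $V_g:=V[c-g]$. Then:

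1. $-gu\le V_g\le(1-g)u$.
2. $V_g(\bar x)$ has the sign of $g^*-g$, and $|g^*-g|\le|V_g(\bar x)|$.
3. $(g^*,V_{g^*})$ is the only solution of the AROE with $h(\bar x)=0$.

*Proof.* The map is monotone. For $d\ge0$,
$$\mathcal R_{x,a}((v+du)^\circ)\le\mathcal R_{x,a}(v^\circ)+d(u(x)-1).$$
This gives the contraction. It also shows that $V[r']+du$ is a supersolution for $r$ whenever $r\le r'+d$. Together with $V[0]=0$, this proves the Lipschitz bound and item 1.

For $g'>g$ we have $V_{g'}\le V_g$, and the fixed point equation improves this to $V_{g'}\le V_g-(g'-g)$. Since $V_0\ge0\ge V_1$, the continuous function $g\mapsto V_g(\bar x)$ has exactly one root. At the root, $V_g=V_g^\circ$ solves the AROE, so the root is $g^*$ by (2). Conversely, a solution of the AROE with $h(\bar x)=0$ has $g=g^*$ by (2) and is a fixed point of the map. ∎

Applying Lemma 2 with the actions fixed by a policy $\pi$ defines $V_g^\pi$, with $J_\infty(\pi)$ in place of $g^*$.

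*Proof of Theorem 1.* (1) Existence, uniqueness and the span bound follow from Lemmas 1 and 2.

For a given $g$, the contraction yields $v$ with $\|v-V_g\|_\infty\le\varepsilon/8$ in $O(H\log(H/\varepsilon))$ steps. The function $V_g(\bar x)$ is $H$-Lipschitz in $g$. Bisection on the sign of $v(\bar x)$ therefore reaches $|v(\bar x)|\le\varepsilon/4$ in $O(\log(H/\varepsilon))$ rounds. Then $\|\mathcal G(v^\circ)-v^\circ-g\|_\infty\le\varepsilon/2$, and the greedy policy is $\varepsilon$-optimal by (2).

(2) Let $\pi$ be greedy for $h$, with kernel $P_\pi$, and let $Y\sim P_\pi(x,\cdot)$. Some mixture $L\in\mathcal U$ of $1$ and a maximizer in (1) satisfies $\mathbb E[Lh(Y)]=\rho(h(Y))$. Define $Q(x,y):=\mathbb E[L\mathbf 1\{Y=y\}]$. Then $h+g=c^\pi+Qh$ and $\underline bP_\pi\le Q\le\bar bP_\pi$. Conditional Jensen gives $\mathrm{KL}(P_\pi(x,\cdot)\|Q(x,\cdot))\le\kappa$.

Along a path of $P_\pi$, the terms $\log(P_\pi/Q)$ are bounded and have conditional means at most $\kappa$. By Chebyshev's inequality for martingales, the first $D$ terms sum to at most $\Lambda:=\kappa D+C\sqrt D$ with probability at least $7/8$. Thus $Q^D(x,\cdot)\ge e^{-\Lambda}\mu_x$ for a measure $\mu_x\le P_\pi^D(x,\cdot)$ of mass at least $7/8$.

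Any two rows of $P_\pi^D$ overlap in mass at least $1/2$, so $\mu_x\wedge\mu_y$ has mass at least $1/4$. From $h=\sum_{t<D}Q^t(c^\pi-g)+Q^Dh$ we get $\|h\|_{sp}\le D+(1-e^{-\Lambda}/4)\|h\|_{sp}$, which is the claim. ∎

### A.2 Proof of Theorem 2

All three lower bounds use one gadget. Fix $0<\eta<\kappa$ and put
$$\Gamma:=\lceil e^{(\kappa-\eta)D}\rceil.$$
We prove the bounds in terms of constant multiples of $\Gamma$. Running the construction with $\eta/2$ in place of $\eta$ absorbs these constants.

Choose $L\in\mathcal U$ with $\mathbb E[-\log L]>\kappa-\eta/4$. Let $\xi$ be $\log L$ rounded up to a multiple of $\eta/4$. It takes finitely many values, bounded in absolute value by some $R$, and
$$\mathbb E[\xi]\le-(\kappa-\eta/2),\qquad\mathbb E[Le^{-\xi}]\le1,\qquad\mu:=\mathbb E[L\xi]\ge\mathbb E[L\log L]>0.\tag{3}$$
Set $M:=\lceil400(1+\alpha(L))R/\mu\rceil$, which does not depend on $D$.

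From its entry, the *gadget* passes through a deterministic path of $M$ delay states and then starts a walk at $0$. The walk lives on the multiples of $\eta/4$ in $(-\log\Gamma,0]$ and has i.i.d. increments distributed as $\xi$. A step to a nonnegative point is a *success* and leads to a designated exit. A step to a point at most $-\log\Gamma$ leads to $\bar x$. Actions have no effect in the gadget, which has $O_\eta(D)$ states.

The *trap* is a gadget with cost $1$ in every state whose success exit is its own entry.

**Lemma 3.** For all large $D$:

1. From the entry, the probability of success is at most $1-\theta$, where $\theta>0$ does not depend on $D$.
2. From every state of the trap, $\mathbb E[\bar T]\le D-3$ and $\mathbb P(\bar T>D-3)\le1/10$.
3. There is $\sigma\in[1-1/\Gamma,1)$ with the following property. If $|r|\le1$, $V=r+\mathcal R(V^\circ)$ on the gadget, and $V=w$ at the success exit, then
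$$V(\text{entry})\ge\sigma w+(r-1/400)M.$$

*Proof.* (1) A random walk with negative mean stays strictly negative forever with some probability $\theta>0$. On this event there is no success.

(2) After $k$ walk steps the position is at most $\xi_1+\dots+\xi_k$, since a restart can only lower it. Put $\beta:=(\kappa-\eta)/(\kappa-\eta/2)<1$. By Wald's identity, the mean number of walk steps is at most
$$\frac{\log\Gamma+R}{\kappa-\eta/2}=\beta D+O(1).$$
By the law of large numbers, this number exceeds $(1+\beta)D/2$ with probability $o(1)$. By item 1, the mean time in delay states is at most $M(1+1/\theta)=O(1)$. Both claims follow.

(3) Let $Q$ be the law of the walk when its increments are reweighted by $L$, and let $\sigma<1$ be its success probability. By (3), the process $e^{-\text{position}}$ is a $Q$-supermartingale, so $1-\sigma\le1/\Gamma$. The final position is at most $R$, so Wald's identity bounds the mean number of steps under $Q$ by $R/\mu$.

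At walk states, (1) gives $V\ge r-\alpha(L)+QV^\circ$. Hence $V(0)\ge\sigma w-(1+\alpha(L))R/\mu\ge\sigma w-M/400$. The delay adds $rM$. ∎

Let $W_g$ be the value of $V^\pi_g$ at the entry of the trap. It is nonnegative and does not depend on $\pi$. Item 3 with $w=W_g$ and $r=1-g$ gives
$$W_g\ge(1-g-1/400)\,\Gamma M\qquad\text{for }g\le1/2.\tag{4}$$

*Proof of Theorem 2.* The MDP consists of the trap and $\bar x$. At $\bar x$, the safe action costs $1/4$ and stays there. The risky action costs $0$, enters the trap with probability $\delta:=2/\Gamma$, and otherwise stays. Assumptions 2 and 3 follow from Lemma 3(2) and $D\delta\to0$.

Under the risky policy, $\rho\ge\mathbb E$ and (4) give $V^\pi_{1/2}(\bar x)\ge-1/2+\delta\Gamma/4=0$. Its average risk is therefore at least $1/2$. The safe policy has average risk $1/4$, so $g^*=1/4$ and $\|h^*\|_{sp}\ge W_{1/4}\ge\Gamma/2$.

The RVI iterate $V_n$ differs from $\mathcal G^n(0)$ by a constant, so its span is at most $n$. Relative to $V_n(\bar x)$, the risky action has value at most $\bar b\delta n$, and the safe action has value $1/4$. The greedy policy is thus risky for all $n<\Gamma/(8\bar b)$. ∎

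### A.3 Proof of Theorem 3

#### A.3.1 Lower Bound

Consider MDPs with $m$ *decision states*. At each decision state $i$, a hidden action $a_i$ has transition law $\nu$, and all other actions have law $\nu'$. The $a_i$ are independent and uniform, and nothing else depends on them.

**Lemma 4.** Suppose $\nu^{\otimes n_0}$ and $\nu'^{\otimes n_0}$ are within total variation distance $1/30$ for an integer $n_0\ge0$. Suppose also that a learner draws, in expectation, at most $mA(n_0+1)/900$ transitions from decision states. Then, with probability at least $1/3$, it misses $a_i$ in at least $m/10$ decision states.

*Proof.* Generate the transitions of each pair in advance, and put $n_1:=A(n_0+1)/30$. Fix $i$. In a *null run*, replace the transitions of $(i,a_i)$ by draws from $\nu'$, coupled so that the first $n_0$ agree with probability at least $29/30$. The null run is independent of $a_i$.

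Suppose the real run outputs $a_i$ and samples state $i$ at most $n_1$ times. Then one of three events occurs:

- The coupling fails, which has probability at most $1/30$.
- The null run outputs $a_i$, which has probability at most $1/2$.
- The null run uses $a_i$ more than $n_0$ times among its first $\lfloor n_1\rfloor$ samples at $i$. This has probability at most $n_1/(A(n_0+1))=1/30$.

The expected fraction of states sampled more than $n_1$ times is at most $1/30$. So the expected fraction of correct outputs is at most $0.6$. By Markov's inequality, this fraction exceeds $0.9$ with probability at most $2/3$. ∎

The hard MDP consists of $\bar x$, the trap, and $m\ge S/2$ decision states. Costs are zero outside the trap. With probability $1/10$, the state $\bar x$ moves to a uniform decision state, and otherwise it stays. Each action at a decision state enters the trap with a small probability and otherwise leads to $\bar x$.

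Let $\gamma(t)$ be the average risk when all these probabilities equal $t$. Then $\gamma(0)=0$. For $\bar\delta:=22/\Gamma$, inequality (4) gives
$$V_{1/2}(\bar x)\ge-\tfrac12+\tfrac1{10}\big(-\tfrac12+\bar\delta\Gamma/4\big)=0,$$
so $\gamma(\bar\delta)\ge1/2$. Put $k:=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$ and $\delta_j:=(j/k)^2\bar\delta$. Some $j<k$ satisfies $\gamma(\delta_{j+1})\ge\gamma(\delta_j)+2\varepsilon$. Give the hidden actions probability $\delta_j$ and the other actions probability
$$\delta':=\delta_j+\chi(\delta_{j+1}-\delta_j),\qquad\chi:=10\bar b^2/\underline b^2.$$
Then $g^*\le\gamma(\delta_j)$. Since $\delta'=O(1/\Gamma)$, Lemma 3(2) gives Assumption 2 and $\mathbb P(X_D=\bar x)\ge1-\frac1{10}-\frac1{10}-D\delta'\ge\frac34$.

We claim that a policy $\pi$ missing $m/10$ hidden actions is not $\varepsilon$-optimal. Take $g:=\gamma(\delta_{j+1})$. A decision state with entry probability $t$ has value $v(t):=-g+\rho(W_g\,\mathrm{Ber}(t))$, whose slopes lie in $[\underline bW_g,\bar bW_g]$. Let $X$ equal $v(\delta_j)$ with probability $1/10$ and $0$ otherwise. Assumption 1 gives
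$$V^\pi_g(\bar x)+g\ \ge\ \rho(X)+\frac{\underline b^2W_g}{100}(\delta'-\delta_j)\ =\ \rho(X)+\frac{\bar b^2W_g}{10}(\delta_{j+1}-\delta_j)\ \ge\ g.$$
The last step uses the upper slope bounds and the equation $V_g(\bar x)=0$ for the MDP in which all probabilities equal $\delta_{j+1}$. Hence $J_\infty(\pi)\ge g\ge g^*+2\varepsilon$.

Finally, $\delta_{j+1}\le\delta'\le1/2$ for large $D$, so
$$\mathrm{KL}\big(\mathrm{Ber}(\delta_j)\|\mathrm{Ber}(\delta')\big)\le\frac{(\delta'-\delta_j)^2}{\delta'(1-\delta')}\le\frac{8\chi^2\bar\delta}{k^2}\le\frac{C\varepsilon^2}{\Gamma}.$$
By Pinsker's inequality, Lemma 4 applies with $n_0+1\ge\Gamma/(C\varepsilon^2)$. Therefore $N_{\rm sim}\ge SA\Gamma/(C\varepsilon^2)$. ∎

#### A.3.2 Upper Bound

Draw $N$ transitions from each pair and return a greedy policy $\hat\pi$ for the AROE of the empirical MDP. Hats denote empirical quantities. Put
$$\varepsilon':=\varepsilon/4,\qquad B:=2H,\qquad\lambda:=\varepsilon'/(4B),\qquad\psi(t):=t-\lambda(t^2+2Bt).$$
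Then $\psi(0)=0$ and $1-\varepsilon'\le\psi'\le1$ on $[-B,B]$.

For $\|v\|_\infty\le B$, let $d_{x,a}(v)$ be the $d_W$ distance between the laws of $v$ under $P(\cdot|x,a)$ and $\hat P(\cdot|x,a)$. Let $\mathrm{Var}_{x,a}(v)$ be its variance under $P(\cdot|x,a)$. Call $v$ *good* at $(x,a)$ if
$$\bar b\,d_{x,a}(v)\le\underline b\lambda\,\mathrm{Var}_{x,a}(v)+\varepsilon'.\tag{5}$$

**Lemma 5.** If $v$ is good at $(x,a)$, then
$$\hat{\mathcal R}_{x,a}(\psi(v))\le\psi(\mathcal R_{x,a}(v))+\varepsilon',\qquad\mathcal R_{x,a}(\psi(v))\le\psi(\hat{\mathcal R}_{x,a}(v))+\varepsilon'.$$
The same holds for the risk maps of $\rho^\infty$.

*Proof.* Let $X:=v(Y)$ with $Y\sim P(\cdot|x,a)$, and put $q:=\rho(X)$. Then
$$\psi(X)=\psi(q)+\psi'(q)(X-q)-\lambda(X-q)^2.$$
Since $\psi'(q)\in[0,1]$, convexity gives $\rho(\psi'(q)(X-q))\le0$. Assumption 1 now yields
$$\rho(\psi(X))\le\psi(\rho(X))-\underline b\lambda\,\mathrm{Var}(X).$$
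Replacing the law of $X$ by the empirical law on either side changes that side by at most $\bar b\,d_{x,a}(v)$, where the variance term is kept fixed. Apply (5). ∎

**Lemma 6.** Fix $(x,a)$ and $v$ with $\|v\|_\infty\le B$. If $N\ge CB\iota\log(B/\varepsilon')/\varepsilon'^2$, then (5) holds with $\varepsilon'/2$ as its last term, with probability at least $1-2Se^{-\iota}$.

*Proof.* Let $F$ and $\bar v$ be the distribution function and mean of $v$. Apply Bernstein's inequality at the at most $S$ values of $v$. With the stated probability, for all $t\neq\bar v$ and $\beta>0$,
$$|\hat F(t)-F(t)|\le\sqrt{\frac{2F(1-F)\iota}N}+\frac\iota N\le\beta|t-\bar v|F(1-F)+\frac{\iota}{2\beta N|t-\bar v|}+\frac\iota N.$$
Integrate over the $t\in[-B,B]$ with $|t-\bar v|\ge\zeta$, and bound the integrand by $1$ on the rest. Since $\int|t-\bar v|F(1-F)\,dt\le\mathrm{Var}_{x,a}(v)/2$,
$$d_{x,a}(v)\le2\zeta+\frac\beta2\mathrm{Var}_{x,a}(v)+\frac{\iota\log(2B/\zeta)}{\beta N}+\frac{2B\iota}N.$$
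Take $\beta=\underline b\lambda/\bar b$ and $\zeta=\varepsilon'/(8\bar b)$. ∎

We use $\iota=C\log(SAH/\varepsilon)$, so that all the events below hold together with probability at least $3/4$. This gives the stated sample size. Normalize $h^*(\bar x)=0$, and let $u\le H$ be a drift function. By Lemma 6, both $h^*$ and $u^\circ$ are good at every pair.

*The empirical MDP has a drift function.* Wherever $u^\circ$ is good, Lemma 5 gives
$$\hat{\mathcal R}^\infty_{x,a}(\psi(u)^\circ)\le\psi(u(x)-1)+\varepsilon'\le\psi(u(x))-1/2.$$
So $\hat u:=2\psi(u)\le B$ is an empirical drift function. Lemma 2 provides an empirical AROE solution $(\hat g,\hat h)$ with $\hat h(\bar x)=0$ and $|\hat h|\le\hat u$.

*The function $\hat h$ is good.* We adapt the leave-one-out argument of Agarwal et al. (2020). Fix $(x,a)$, and condition on samples at the other pairs for which $u^\circ$ is good there. Redirect $(x,a)$ to $\bar x$. For $(g,z)\in[0,1]\times[-B,B]$, let $V^{g,z}$ be the fixed point of Lemma 2 with $r(x,a)=z$ and $r=c-g$ elsewhere, clipped to $[-B,B]$.

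This family does not depend on the samples at $(x,a)$, and it is $B$-Lipschitz in $(g,z)$. It contains $\hat h$: take $g=\hat g$ and $z=c(x,a)-\hat g+\hat{\mathcal R}_{x,a}(\hat h)$, for which $|z|\le\hat u(x)$.

The family has a sup-norm net of radius $\zeta':=\varepsilon'/(6\bar b)$ and size polynomial in $B/\varepsilon'$. Apply Lemma 6 to this net. Moving $v$ by $\zeta'$ changes the two sides of (5) by at most $2\bar b\zeta'$ and $\zeta'$, respectively. Hence $\hat h$ is good at $(x,a)$.

*Conclusion.* Let $\pi^*$ be greedy for $h^*$. Lemma 5 and $|g^*-c|\le1$ give
$$c^{\pi^*}+\hat{\mathcal R}^{\pi^*}(\psi(h^*))\le c^{\pi^*}+\psi(h^*+g^*-c^{\pi^*})+\varepsilon'\le\psi(h^*)+g^*+2\varepsilon'.$$
By (2), $\hat g\le g^*+2\varepsilon'$. The same computation for $\hat h$ and $\hat\pi$, with the two models exchanged, gives $J_\infty(\hat\pi)\le\hat g+2\varepsilon'\le g^*+\varepsilon$. ∎

### A.4 Proof of Theorem 4

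#### A.4.1 Lower Bound

Chain $\Gamma$ copies of the gadget, with the success exit of each leading to the entry of the next. The last success exit is a gate state, which moves to one of $m$ decision states uniformly. There, the hidden action leads to $\bar x$ and every other action enters the trap. The state $\bar x$ enters the first copy with probability $1/\Gamma$ and otherwise stays. Costs are zero outside the trap.

There are $O_\eta(D\Gamma)$ states other than decision states, so $m\ge S/2$ for large $D$. Identifying all copies with the trap shows that $\bar T$ is stochastically dominated by a trap exit time plus $3$. Assumptions 2 and 3 thus follow from Lemma 3(2) and $D/\Gamma\to0$. The hidden actions avoid the trap, so $g^*=0$.

Suppose $\pi$ misses $m/10$ hidden actions, and take $g:=1/400$. By (4) and $\rho\ge\mathbb E$,
$$V_g^\pi(\text{gate})\ge-2g+W_g/10\ge\Gamma M/25.$$
Apply Lemma 3(3) with $r=-g$ to each copy. Since $\sigma^\Gamma\ge1/4$, the value at the first entry is at least
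$$\frac{\Gamma M}{100}-\frac{\Gamma M}{200}=\frac{\Gamma M}{200}.$$
Hence $V^\pi_g(\bar x)\ge-g+M/200>0$, and $J_\infty(\pi)>1/400\ge\varepsilon$.

By Lemma 3(1), a trajectory of length $n$ visits decision states at most $n(1-\theta)^\Gamma$ times in expectation. Lemma 4 with $n_0=0$ gives $N_{\rm traj}\ge SAe^{\theta\Gamma}/1800$. ∎

#### A.4.2 Upper Bound

Set
$$T:=\Big\lceil H\log\frac{18H}\varepsilon\Big\rceil,\quad\zeta:=\frac{\varepsilon}{12\bar bHT},\quad\omega:=\frac{\varepsilon}{12HST(\bar bA)^T},\quad N_0:=\Big\lceil\frac{8S^2A}{\zeta^2}\Big\rceil.$$
Play uniformly random actions, with resulting kernel $\bar P$, for $n:=\lceil8SA^2N_0(H+T)/\omega\rceil$ steps. This $n$ satisfies the claimed bound.

A pair is *known* if it was visited $N_0$ times. Estimate each known row from its first $N_0$ transitions, and redirect the other pairs to $\bar x$. Return an optimal policy of this empirical MDP.

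An empirical row based on $N_0$ samples has mean squared $\ell^1$ error at most $S/N_0$. So, with probability at least $7/8$, all known rows have error at most $\zeta$.

Call $x$ *likely* if $\bar P^t(\bar x,x)\ge\omega$ for some $t<T$. An attempt to visit a given pair at a likely state consists of waiting for $\bar x$ and taking at most $T$ more steps. It has mean length at most $H+T$ and succeeds with probability at least $\omega/A$. By Markov's inequality, all pairs at likely states are known with probability at least $7/8$.

Assume both events. For $\|v\|_\infty\le2H$, the risk maps of the two models differ by at most $2\bar bH\zeta\le1$ at known pairs. Thus $2u$ is an empirical drift function.

Fix a deterministic stationary $\pi$. Put $g:=J_\infty(\pi)$ and $\Delta:=|\hat V^\pi_g-V^\pi_g|\le3u$. Let $E$ be the set of states $x$ for which $(x,\pi(x))$ is unknown, and let $\mathcal Kv(x):=\mathcal R^\infty_{x,\pi(x)}(v^\circ)$. Then
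$$\Delta\le2\bar bH\zeta+2H\mathbf 1_E+\mathcal K\Delta.$$
The map $\mathcal K$ is monotone and sublinear. It satisfies $\mathcal K1\le1$, $\mathcal Ku\le(1-1/H)u$, and $\mathcal Kv\le\bar bA\,\bar Pv$ for $v\ge0$. Since no state of $E$ is likely, iterating $T$ times gives
$$\Delta(\bar x)\le2\bar bH\zeta T+2HT(\bar bA)^TS\omega+3He^{-T/H}\le\varepsilon/2.$$
As $V_g^\pi(\bar x)=0$, Lemma 2(2) gives $|\hat J_\infty(\pi)-J_\infty(\pi)|\le\varepsilon/2$. This holds for every such $\pi$, so the returned policy is $\varepsilon$-optimal. ∎

### A.5 Proof of Proposition 5

The dual set of $\rho^\infty$ is the $L^2$-closure of $\mathcal U$, on which $\mathbb E[-\log L]$ is continuous. Hence $\rho$ and $\rho^\infty$ have the same exponent. For UBSR and OCE, $\rho^\infty$ is the measure of the same type with loss $s_+x^+-s_-x^-$ (Wang and Delage, 2025).

For UBSR this is an expectile. With $q:=s_+/s_-$, its dual set consists of the densities with $\operatorname{ess\,sup}L\le q\operatorname{ess\,inf}L$ (Bellini et al., 2014). By convexity of $-\log$, it suffices to consider densities with two values in ratio $q$. If the larger value has probability $t$, then
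$$\mathbb E[-\log L]=\log(1+(q-1)t)-t\log q.$$
The maximum is attained at $1+(q-1)t=1/z$ and equals $z-1-\log z$.

For OCE, the dual set consists of the densities with $s_-\le L\le s_+$ (Ben-Tal and Teboulle, 2007). By convexity, the density taking only these two values is optimal, which gives the formula.

For a spectral measure, let $L\in\mathcal U$. Testing $\mathbb E[LX]\le\rho(X)$ on indicators gives $\int_t^1F_L^{-1}\le\int_t^1\phi$ for all $t$, with equality at $t=0$. So $L$ is dominated in convex order by $\phi(U)$, where $U$ is uniform on $[0,1]$. The density $\phi(U)$ belongs to $\mathcal U$ by the rearrangement inequality, and it therefore attains $\kappa$. ∎
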